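# Multi-Armed Bandits with Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$ learners who play the same $N$ arms for $T$ rounds, where an arm pays the same amount to everyone who selects it. An unknown set of $h$ learners is honest, and the others may lie arbitrarily. Using public randomness, we give an algorithm under which the honest learners have average regret $\tilde{\mathcal O}(\sqrt{T(1+N/h)}+N)$ against adversarial payoffs. The first term is unavoidable even for $h$ learners who know and trust each other, and the number of liars enters only through logarithms. If the payoffs of honest learners differ by $\sigma$, the regret grows by $\tilde{\mathcal O}(\sigma\sqrt{NT})$. We show that all of these terms are necessary once $K\ge 8Nh$.

## 1. Introduction

In the betting version of the multi-armed bandit problem (Niculescu-Mizil, 2009), $K$ learners sit at the same $N$ slot machines. Each plays one machine per round, learners at the same machine receive the same payoff, and all observations are pooled. Pooling lets the group pay for exploration once rather than $K$ times. It relies on every learner telling the truth.

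Here we remove this assumption. Only $h$ learners are honest, they do not know who or how many the other honest learners are, and an adversary controls the rest and chooses the payoffs. We are mainly interested in the case where identities are cheap, so that $K$ is far larger than both $h$ and $N$.

We measure the regret of each honest learner against the best fixed arm. A learner who ignores all messages can obtain regret of order $\sqrt{NT}$. A team of $h$ learners who trust each other can obtain about $\sqrt{T(1+N/h)}$ each. The question is how much of this gain survives when the team is hidden in a large crowd of liars.

We show that essentially all of it does, because the payoffs are shared. A second play on a machine gives no new sample, but it reveals whether the first player's report is true. Simply discarding learners who are caught is not enough, since the liars can take turns. Our algorithm instead makes learners bet a limited supply of credit on their reports. Its average regret is

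$$\tilde{\mathcal O}\Big(N+\sqrt{T\,(1+N/h+\sigma^2N)}\Big),$$

where $\sigma$ bounds the difference between the payoffs of two honest learners, and $\tilde{\mathcal O}$ hides powers of $\ln(KNT)$. The betting model is the case $\sigma=0$. The algorithm knows neither $h$ nor $\sigma$. It uses fresh public random bits, and it requires that a learner can keep its choice of arm secret until the round ends.

We also prove a matching lower bound. With independent samples ($\sigma=1$), it shows that $8Nh$ identities suffice to make collaboration useless. The shared sample is therefore what makes the result possible.

## 2. Related work

For honest learners and stochastic payoffs, Niculescu-Mizil (2009) proved a total regret bound of $\mathcal O(K+\ln T)$. For adversarial payoffs, the results of Cesa-Bianchi et al. (2016) give $h$ honest, fully connected learners an average regret of $\mathcal O(\sqrt{(1+N/h)T\ln N})$.

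Awerbuch and Kleinberg (2008) introduced dishonest learners into this problem. When a constant fraction is honest, they obtain total regret $\tilde{\mathcal O}((K+N)T^{3/4})$. They require only that honest learners have equal expected payoffs, and their bound can be smaller than ours when $\sigma$ is large or $T$ is small. With independent stochastic samples, $f$ malicious learners and gap $\Delta$, Vial et al. (2021) obtain regret $\mathcal O((f+N/h)\ln T/\Delta)$ per learner. Mitra et al. (2022) treat linear bandits with a dishonest minority. Each of these guarantees needs a constant honest fraction or grows polynomially with the number of liars. Christiano (2016) allows an overwhelming dishonest majority in prediction with expert advice, where no exploration is needed.

Several of our ingredients come from other settings. Starting each reputation near zero, capping its influence at one, and updating it by a scoring rule is the influence limiter of Resnick and Sami (2007). Checking untrusted data against a few trusted observations appears in Steinhardt et al. (2016) and Goldwasser et al. (2021). Loss estimates that correct a prediction by importance weighting are used by Rakhlin and Sridharan (2013) and Wei and Luo (2018), and the sum of entropy and log-barrier by Bubeck et al. (2018). What we add is a sampling scheme that makes reports and audits meet on the same arms, and a rule for issuing credit that drives the variance down to that of the unknown honest team.

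## 3. Main Result

Let $N\ge2$, and let $\ell_{x,t}(i)\in[0,1]$ be the loss (one minus the payoff) of arm $i$ for learner $x$ in round $t$. A round has four steps.

1. Every learner sends a message to the others. Let $\mathcal F_t$ denote the history up to this point.
2. The adversary draws the losses of the round from a distribution that may depend on $\mathcal F_t$.
3. A fresh public random string is revealed.
4. Every learner $x$ plays an arm $I_{x,t}$, observes its own loss, and sends a second message.

The honest learners are fixed in advance, and the sender of a message is known. The adversary controls all other learners. It sees all losses, and may read the honest messages of a step before writing its own. It learns the private choices of the honest learners, including the arms they play, only when the round is over.

The regret of $x$ is

$$R_x=\max_i\ \mathbb E\sum_{t=1}^T\big(\ell_{x,t}(I_{x,t})-\ell_{x,t}(i)\big).$$

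A set $H$ of honest learners has *discrepancy* $\sigma\in[0,1]$ if, for all $x,y\in H$ and all $i,t$,

$$\mathbb E\big[(\ell_{x,t}(i)-\ell_{y,t}(i))^2\mid\mathcal F_t\big]\le\sigma^2. \tag{1}$$

Let $\Lambda=\lceil10\ln(KNT)\rceil$. We describe the algorithm from the point of view of a learner $x$, and drop the indices $x$ and $t$ where possible. The learner works in epochs. Each epoch has a budget $B$, which determines

$$\eta=\frac1{\Lambda^2\sqrt B},\qquad \lambda=\frac{4\Lambda^2\sqrt B}{N},\qquad \tau=\frac B{NT}.$$

It keeps a distribution $p=p_x$ in the set $\Omega$ of distributions with all entries at least $1/(NT)$, and a *credit* $v_y>0$ for every $y\ne x$. Each round has three phases.

**Phase 1: playing.** Every learner $y$ announces its distribution $p_y$. An invalid announcement is replaced by the uniform distribution. The public string selects a scale $J$ uniformly from $\{0,\dots,\Lambda-1\}$, and a set $O$ containing each arm independently with probability $2^{-J}$. It also makes each learner a *reporter* or an *auditor* by an independent fair coin. Let

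$$a_y(i)=\mathbf 1\{i\in O\}\,\min\{1,2^Jp_y(i)\}/\Lambda .$$

We call $y$ *overloaded* if $\sum_ia_y(i)>1$. A learner who is not overloaded draws arm $i$ as its *target* with probability $a_y(i)$, and has no target with the remaining probability. An overloaded learner has no target. Reporters make this draw with independent parts of the public string, so their targets are known to all. Auditors make it privately.

A learner with a target plays it. Otherwise it plays from the distribution $f_y$ proportional to $p_y(i)-\min\{2^{-J},p_y(i)\}/\Lambda$. A reporter $y$ with a target announces its loss $z_y\in[0,1]$, and a missing or invalid report counts as $0$. Auditors announce nothing.

**Phase 2: estimating.** From the announced distributions and its current credits, $x$ computes

$$w_y=\min\{1,v_y\},\qquad o_y(i)=\min\Big\{1,\frac{p_y(i)}{p(i)}\Big\},$$

$$n(i)=1+\sum_{y\ne x}w_yo_y(i),\qquad V_t=\sum_i\frac1{n(i)} .$$

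Thus $n(i)\in[1,K]$ counts, weighted by credit, the learners who play arm $i$ about as often as $x$ or more.

If $n(i)<16\Lambda^2$, let $j(i)=0$. Otherwise let $j(i)$ be the least $j\ge0$ with $2^jp(i)n(i)\ge8\Lambda^2$. In both cases

$$2^{j(i)}p(i)\le\min\{1,\ p(i)+16\Lambda^2/n(i)\}, \tag{2}$$

and in particular $j(i)\le\log_2(NT)\le\Lambda-1$.

Arm $i$ is *active* if $x$ is an auditor, $J=j(i)$, $i\in O$, and $x$ is not overloaded. Let $G(i)$ be the set of reporters $y\neq x$ with target $i$, and let $c(i)=\sum_{y\in G(i)}w_y$. Arm $i$ is *backed* if $c(i)\ge1$. Put $m(i)=\sum_{y\in G(i)}w_yz_y/c(i)$ if $i$ is backed, and $m(i)=0$ otherwise. The loss estimate is

$$\hat\ell(i)=\mathbf 1\{i\text{ active}\}\Big(2\Lambda\,2^{j(i)}m(i)+2\Lambda^2\,\frac{\ell(i)-m(i)}{p(i)}\,\mathbf 1\{i\text{ is the target of }x\}\Big). \tag{3}$$

Let $\varphi(z)=\eta^{-1}z\ln z-\lambda\ln z$, and let $D$ be the Bregman divergence of $q\mapsto\sum_i\varphi(q(i))$. The next distribution is

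$$p^+=\arg\min_{q\in\Omega}\ \langle q,\hat\ell\rangle+D(q,p). \tag{4}$$

**Phase 3: settling credits.** First, every $y\ne x$ receives a wage for covering arms on which $x$ lacks support:

$$v_y\leftarrow v_y+\frac{w_y\theta_y}{\sqrt B},\qquad\theta_y=\sum_i\frac{o_y(i)}{n(i)^2}. \tag{5}$$

Then, if the target $i$ of $x$ is active and backed, an *audit* takes place. Every $y\in G(i)$ has bet $w_y/c(i)$ on its report, and

$$v_y\leftarrow v_y+\frac{w_y}{c(i)}\Big(\tau-\frac{d_y}2\Big),\qquad d_y=(z_y-\ell(i))^2. \tag{6}$$

The weights $w_y$ are not recomputed within a round. Since $w_y/c(i)\le v_y$, credits stay positive.

> Initialize $B=N^2+T$, $p$ uniform, and $v_y=1/K$ for all $y\ne x$.
> **for** $t=1$ to $T$ **do**
> &emsp;PHASE 1: Announce $p$. Play, and report if required.
> &emsp;PHASE 2: Compute $\hat\ell$ by (3) and $p^+$ by (4).
> &emsp;PHASE 3: Apply (5), and apply (6) if there is an audit.
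> &emsp;$p\leftarrow p^+$
> &emsp;**if** the sum of $V_t$ over the current epoch exceeds $B$ **then**
> &emsp;&emsp;Start a new epoch: double $B$, and reset $p$ and all credits.
> **end**
>
> **Algorithm 1**

Apart from the convex problem (4), a round takes $\mathcal O(KN)$ arithmetic operations per learner.

**Theorem 1** *There is an absolute constant $C$ such that, if the honest learners run Algorithm 1, every set $H$ of $h\ge1$ honest learners with discrepancy $\sigma$ satisfies*

$$\frac1h\sum_{x\in H}R_x\le C\Lambda^4\Big(N+\sqrt{T\,(1+N/h+\sigma^2N)}\Big).$$

The bound holds for all such sets at once. It therefore covers several groups with different tastes. It also shows that the $k$-th largest regret in $H$ obeys the same bound with $k$ in place of $h$.

**Proof:**

We first bound the regret of $x$ in terms of its final budget, whatever the other learners do. We then show that the presence of $H$ keeps the budgets small.

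We may assume $N\le T$, since $R_x\le T$. We may also assume $h\le N$, since otherwise we can average over the $N$-element subsets of $H$. As $V_t\le N$, an epoch can exceed its budget only if $B<NT$. So in every epoch

$$\max\{N^2,T\}\le B\le2NT,\qquad\sum_tV_t\le B+N\le2B. \tag{7}$$

In the next three parts we condition on $\mathcal F_t$ and on the losses of round $t$.

**Rare events.** Let $\delta=e^{e-\Lambda}\le(KNT)^{-8}$. If $Z$ is a sum of independent $[0,1]$-valued variables, convexity gives

$$\mathbb Ee^{Z}\le e^{(e-1)\mathbb EZ},\qquad\mathbb Ee^{-Z}\le e^{-(1-1/e)\mathbb EZ}.$$

Given $J$, the variable $\Lambda\sum_ia_y(i)$ is such a sum, with mean at most $1$. Hence each learner is overloaded with probability at most $\delta$, even if we also condition on one given arm being in $O$.

Let $\kappa(i)$ be the probability that $i$ is not backed, given that $x$ is an auditor, $J=j(i)$ and $i\in O$. Suppose $n(i)\ge16\Lambda^2$, and fix a set $O\ni i$ for which nobody is overloaded. By (2), $a_y(i)\ge2^{j(i)}p(i)o_y(i)/\Lambda$. So $c(i)$ is a sum of independent $[0,1]$-valued variables with mean at least

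$$\frac{2^{j(i)}p(i)\,(n(i)-1)}{2\Lambda}\ge2\Lambda .$$

This gives $\mathbb P[c(i)<1]\le e^{1-\Lambda}\le\delta$, and therefore $\kappa(i)\le(K+1)\delta\le1/n(i)$. Using $\kappa(i)\le1$ for the other arms, we have for every arm

$$\kappa(i)\le16\Lambda^2/n(i). \tag{8}$$

**Bias.** Write $|a|=\sum_ia_x(i)$. By the choice of $f_x$, the vector $a_x+(1-|a|)f_x$ has expectation $p$ given $J$. Given $J$ and $O$, this vector is the distribution of the arm played, unless $x$ is overloaded. In that case the distribution is $f_x$, which changes the expected loss by at most $|a|\le N$. Thus

$$\mathbb E\,\ell(I)\le\langle p,\ell\rangle+N\delta .$$

The target of an auditor is private, so given the public string it is independent of all reports of the round. By (2), an active arm $i$ is the target with probability $2^{j(i)}p(i)/\Lambda$. When we average (3) over the target, the terms in $m(i)$ cancel, leaving $\mathbf 1\{i\text{ active}\}\,2\Lambda2^{j(i)}\ell(i)$. The probability that $i$ is active lies between $1-\delta$ and $1$ times $1/(2\Lambda2^{j(i)})$. So $(1-\delta)\ell(i)\le\mathbb E\hat\ell(i)\le\ell(i)$, no matter what the liars report.

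Let $u\in\Omega$ mix the best arm of $x$, with weight $1-1/T$, and the uniform distribution, with weight $1/T$. Summing over rounds and using $T(N+1)\delta\le1$,

$$R_x\le2+\mathbb E\sum_{t=1}^T\langle p_t-u,\hat\ell_t\rangle. \tag{9}$$

**Variance.** Write $\hat\ell=g+r$, where $r(i)$ is the second term of (3) if $i$ is backed, and $r(i)=0$ otherwise. If $i$ is active and backed, then $0\le g(i)\le2\Lambda2^{j(i)}$. If $i$ is active, not backed, and the target of $x$, then $0\le g(i)\le2\Lambda^2/p(i)$. This second event has probability at most $\kappa(i)p(i)/(2\Lambda^2)$. In all other cases $g(i)=0$. By (2) and (8),

$$\mathbb E\sum_ip(i)g(i)^2\le\sum_i\Big(2\Lambda2^{j(i)}p(i)+2\Lambda^2\kappa(i)\Big)\le2\Lambda+64\Lambda^4V_t. \tag{10}$$

**The cost of lies.** Consider the total credit $\sum_yv_y$ during one epoch. It starts below $1$. The wages of round $t$ add at most $V_t/\sqrt B$, because $\sum_yw_yo_y(i)\le n(i)$. By Jensen's inequality, an audit of arm $i$ adds at most $\tau-(m(i)-\ell(i))^2/2$.

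By (7) we have $1+2\sqrt B+\tau T\le4B/N$. Since credits are positive, throughout the epoch

$$v_y\le\frac{4B}N\le8T,\qquad\sum_{\text{audits}}(m(i)-\ell(i))^2\le\frac{8B}N. \tag{11}$$

The vector $r$ vanishes except at an audited arm. So in each epoch, with certainty,

$$\sum_t\sum_ip_t(i)^2r_t(i)^2\le32\Lambda^4B/N. \tag{12}$$

**Regret in terms of the budget.** The optimality condition of (4) gives

$$\langle p-u,\hat\ell\rangle\le D(u,p)-D(u,p^+)+\big[\langle p-p^+,\hat\ell\rangle-D(p^+,p)\big].$$

The bracket is a sum over arms. As a function of $z=p^+(i)$, its $i$-th term is concave, with derivative $-\hat\ell(i)-\varphi'(z)+\varphi'(p(i))$. By (3) and (7),

$$-\hat\ell(i)\le\frac{2\Lambda^2}{p(i)}\le\frac{\lambda}{2p(i)}\le\varphi'(2p(i))-\varphi'(p(i)),$$

so the term is maximized at some $z\le2p(i)$. On that range $\varphi''(z)\ge\varphi''(p(i))/4$. Since $\varphi''(z)=1/(\eta z)+\lambda/z^2$, the term is at most

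$$\frac{2\hat\ell(i)^2}{\varphi''(p(i))}\le4\eta\,p(i)g(i)^2+\frac4\lambda\,p(i)^2r(i)^2 .$$

At the start of an epoch, $D(u,p)\le\eta^{-1}\ln N+\lambda N\ln T$. We sum over rounds and take expectations. The parameters of round $t$ are determined by $\mathcal F_t$, so (10) applies to the terms in $g$. Using also (7) and (12), the sum in (9) has expectation at most

$$\mathbb E\sum_{\text{epochs}}\Big(\frac{\ln N}\eta+\lambda N\ln T+4\eta\,(2\Lambda T+128\Lambda^4B)+\frac{128\Lambda^4B}{\lambda N}\Big).$$

Each summand is $\mathcal O(\Lambda^3\sqrt B)$, and the budgets double. If $B_x$ is the budget of the last epoch of $x$, then

$$R_x=\mathcal O\big(\Lambda^3\,\mathbb E\sqrt{B_x}\big). \tag{13}$$

**Honest learners earn credit.** Fix $x\in H$, a learner $y\in H\setminus\{x\}$, and an epoch of $x$ with $\tau\ge\sigma^2$. If $y$ is audited, step (6) multiplies $v_y$ by $1+s(\tau-d_y/2)$, where $s=w_y/(c(i)v_y)\in[0,1]$. In other rounds put $s=d_y=0$. We have

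$$\frac1{1+s(\tau-d_y/2)}\le\frac1{(1+s\tau)(1-sd_y/2)}\le\frac{1+sd_y}{1+s\tau}.$$

Given $\mathcal F_t$, both $s$ and the audited arm depend only on the public string and the private choice of $x$. They are therefore independent of the losses. As $y$ reports truthfully, (1) shows that the right side has conditional expectation at most $1$.

So the reciprocal of the product of these factors is a nonnegative supermartingale. By the maximal inequality, the product stays above $e^{-\Lambda}$ throughout the epoch, except with probability $e^{-\Lambda}$. Let $\mathcal E$ be the event that this holds for all such $y$ and all such epochs. There are at most $\Lambda$ epochs, so $\mathcal E$ fails with probability at most $N\Lambda e^{-\Lambda}$.

In a round that begins with $v_y<1$, step (5) multiplies $v_y$ by $1+\theta_y/\sqrt B$. This is at least $\exp(\theta_y/(2\sqrt B))$, since $\theta_y\le N\le\sqrt B$. In other rounds, (5) does not decrease $v_y$. The credit starts at $1/K$ and by (11) never exceeds $8T$. So on $\mathcal E$, summing over the epoch,

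$$\sum_{t:\ v_y<1}\theta_{y,t}\le2\sqrt B\,\big(\Lambda+\ln(8KT)\big)\le4\Lambda\sqrt B. \tag{14}$$

**Bounding the budget.** Let $n^*(i)=1+\sum_{y\in H\setminus\{x\}}o_y(i)$. This is the value $n(i)$ would have if $x$ trusted exactly the members of $H$. Define

$$V_x^*=\sum_{t=1}^T\sum_i\frac1{n_t^*(i)} .$$

Members of $H$ with $v_y\ge1$ are counted in full in $n(i)$, so

$$n^*(i)\le n(i)+\sum_{y\in H\setminus\{x\}:\ v_y<1}o_y(i).$$

Let $V$ be the sum of $V_t$ over an epoch with $\tau\ge\sigma^2$. We sum the inequality $2/n\le n^*/n^2+1/n^*$ over the arms and the rounds of this epoch. On $\mathcal E$, (14) gives

$$2V\le V+4h\Lambda\sqrt B+V_x^* .$$

If $V>B$, it follows that $B\le2V^*_x$ or $\sqrt B\le8h\Lambda$. An epoch with $\tau<\sigma^2$ has $B<\sigma^2NT$. Hence, on $\mathcal E$,

$$B_x\le\max\{N^2+T,\ 2\sigma^2NT,\ 4V_x^*,\ 128N^2\Lambda^2\}. \tag{15}$$

Since always $B_x\le2NT$, the failure of $\mathcal E$ adds at most $1$ to $\mathbb E\sqrt{B_x}$.

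Finally, fix a round and an arm $i$, and order the members of $H$ by decreasing $p_y(i)$. The $k$-th member has $n^*(i)\ge k$. Therefore

$$\sum_{x\in H}V_x^*\le NT(1+\ln h)\le NT\Lambda ,$$

and Jensen's inequality gives $\frac1h\sum_{x\in H}\mathbb E\sqrt{V_x^*}\le\sqrt{NT\Lambda/h}$. Combining this with (13) and (15) proves the theorem. ■

The next result shows that no term of the bound can be removed.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For any $K\ge h$, any $\sigma\in[0,1]$ and any algorithm, even one that knows $h$ and $\sigma$, there is an instance with losses i.i.d. over rounds in which $h$ honest learners with discrepancy $\sigma$ have average regret at least*

$$c\,\min\Big\{T,\ \sqrt{T(1+N/h)}\Big\}.$$

*If $K\ge8Nh$, this can be replaced by*

$$c\,\min\Big\{T,\ N+\sqrt{T(1+N/h+\sigma^2N)}\Big\}.$$

**Proof:**

**A trusted team.** This part follows Auer et al. (2002b). Let the dishonest learners be silent. Choose an arm $i^*$ uniformly. The honest learners share independent Bernoulli payoffs, with mean $1/2+\varepsilon$ on $i^*$ and $1/2$ elsewhere.

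Compare this with the instance in which all means are $1/2$. There the expected number of samples seen from $i^*$, averaged over $i^*$, is at most $S=T\min\{1,h/N\}$. Take $\varepsilon=\frac18\min\{1,S^{-1/2}\}$. Each such sample contributes at most $4\varepsilon^2$ to the relative entropy between the two instances. By the inequalities of Pinsker and Jensen, the expected fraction of plays on $i^*$ is at most $1/N+\sqrt{2\varepsilon^2S}\le3/4$. The average regret is thus at least $\varepsilon T/4$ for some $i^*$, which proves the first claim.

**A crowd.** Now give each of the $K$ learners its own good arm, chosen independently and uniformly. Let payoffs be independent across learners, and let everybody run the algorithm. A learner could simulate all the others by itself, so it can do no better than a learner who plays alone. We use two kinds of payoffs.

(a) The payoffs are $\sigma$ times those of the previous part with $h=1$. Put $M=\frac\sigma8\min\{T,\sqrt{NT}\}$. Given the good arms, the regret of each learner lies in $[0,M]$, and its mean is at least $M/4$.

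(b) The good arm always pays $1$ and the others pay $0$. Put $M=\min\{T,\lfloor N/2\rfloor\}$ and count only the first $M$ rounds. A learner finds its good arm in these rounds with probability at most $1/2$. So again the regret lies in $[0,M]$ and has mean at least $M/4$.

In either case, fix the good arms so that the average regret of the $K$ learners is at least $M/4$. Group the learners by their good arm. Groups of fewer than $h$ learners hold at most $Nh\le K/8$ learners in total, and contribute at most $M/8$ to the average. So some group of at least $h$ learners has average regret at least $M/8$.

Declare the $h$ members of this group with the largest regret to be honest, and let the adversary simulate everyone else. These $h$ learners satisfy (1), and their regrets are unchanged. The largest of the three lower bounds gives the second claim. ■

We finish with the original stochastic betting model. If a lower bound on the number of honest learners is known, a simpler form of auditing gives every honest learner polylogarithmic regret, without public randomness.

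**Theorem 3** *Suppose that all honest learners receive the same payoffs, i.i.d. over rounds, and let $\Delta$ be the smallest positive gap between the best mean and another mean. If at least $h$ learners are honest and $h$ is known, there is an algorithm using only private randomness for which every honest $x$ has*

$$R_x=\mathcal O\Big(\Lambda^2\Big(N+\frac{1+N/h}\Delta\Big)\Big).$$

**Proof:**

If $h<2\Lambda$, each learner runs UCB1 alone, which has regret $\mathcal O(N\Lambda/\Delta)$ (Auer et al., 2002a). Otherwise let $b=\min\{N,\lfloor h/(2\Lambda)\rfloor\}$, and split the arms into $P=\lceil N/b\rceil$ blocks of size at most $b$.

**The algorithm.** A cycle has $2P$ rounds: one even and one odd round for each block. At the start, every learner picks a random parity and adopts one random arm from each block.

Stage $k\ge1$ has accuracy $\varepsilon_k=2^{-k}$ and lasts $L_k=2\Lambda(4^k+b2^k)$ cycles. Each learner keeps a set $A_k$ of candidate arms, with $A_0=A_1$ the set of all arms. In a round of its own parity, it plays and reports its adopted arm if that arm is in $A_{k-1}$. In a round of the other parity, it privately draws a uniform arm of the block, and plays it if it is in $A_k$. In all remaining cases it plays any arm of $A_k$.

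At the end of the stage, for each $i\in A_k$, the learner picks someone who reported all $L_k$ payoffs of $i$ in the rounds of the other parity and never contradicted its own observations. The estimate of arm $i$ is the average of those reports, or $0$ if there is no such reporter. The learner forms $A_{k+1}$ by dropping the arms whose estimate is more than $6\varepsilon_k$ below the largest.

**The good event.** A given arm and parity have no honest adopter with probability at most $e^{-h/(2b)}\le e^{-\Lambda}$. Each false report on a candidate arm is detected with conditional probability at least $1/b$. So $\varepsilon_kL_k/2$ false reports by one learner on one arm all go undetected with probability at most $e^{-\Lambda}$. By Hoeffding's inequality, the average of the $L_k$ true payoffs is more than $\varepsilon_k/2$ from its mean with probability at most $2e^{-\Lambda}$. By a union bound, with probability at least $1-1/T$ none of these failures ever occurs. We assume this from now on.

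**The regret.** We show by induction that all honest estimates in stage $k$ are within $\varepsilon_k$ of the true means. This also implies that no optimal arm is dropped.

Suppose an honest learner dropped arm $i$ in a stage $k'\le k-2$. Then the gap of $i$ exceeds $4\varepsilon_{k'}=8\varepsilon_{k'+1}$, so every honest learner has dropped it by the end of stage $k'+1$. Hence an arm that is in $A_k$ for some honest learner is in $A_{k-1}$ for all of them, and its honest adopters report it. An acceptable reporter therefore exists, and on the good event every acceptable reporter gives an estimate within $\varepsilon_k$.

An arm played in stage $k\ge3$ has survived stage $k-2$, so its gap is at most $8\varepsilon_{k-2}=32\varepsilon_k$. The same bound is trivial for $k\le2$. The regret in stage $k$ is thus at most

$$32\varepsilon_k\cdot2PL_k=128\Lambda P(2^k+b),$$

and it is zero once $2^k>32/\Delta$. There are at most $\Lambda$ stages, $Pb\le2N$, and $P\le2+4N\Lambda/h$. Summing over the stages gives the bound. ■

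## 4. Conclusions

We have shown that learners who share their payoffs can collaborate without trusting one another. For identical payoffs and $T\ge N\min\{N,h\}$, any $h$ honest learners do as well, up to logarithmic factors, as a team that knows its own members. For $K\ge8Nh$, Theorems 1 and 2 determine the optimal average regret up to logarithmic factors for every $T$ and $\sigma$.

Some questions are not settled here. We do not know whether the public random string is necessary against adversarial payoffs, or whether the bound of Theorem 1 can hold for every honest learner separately. Our lower bound on the terms $N$ and $\sigma\sqrt{NT}$ needs $K\ge8Nh$. We have also not optimized the logarithmic factors, so Theorem 3 does not recover the exact form $\mathcal O(K+\ln T)$ known for honest learners.
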